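# A PENALTY PROOF OF EISENBERG'S QUADRATIC MINKOWSKI–FARKAS THEOREM

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Eisenberg's treatment of non-differentiable convex programs rests on the following theorem [7, Theorem 3].¹

**THEOREM 1**

*Assumption:* $C$ is a real symmetric $n\times n$ matrix, not necessarily positive semi-definite, $A$ is a real $m\times n$ matrix, $u\in R^n$, and

$$(u^Tx)^2\le x^TCx\qquad\text{whenever } Ax\le 0 \text{ and } u^Tx\ge 0. \tag{1}$$

*Conclusion:* There exist $z\in R^n$ and $\pi\in R^m$ such that

$$\pi\ge0,\qquad Az\le0,\qquad u=A^T\pi+Cz,\qquad z^TCz\le1. \tag{2}$$

The semi-definite case appeared earlier in [6]; for generalizations of that work see Sinha [13] and Charnes and Kortanek [3]. The proof of the full theorem in [7] uses the Minkowski–Farkas lemma to show that the linear conditions in (2) are consistent. It then minimizes $z^TCz$ subject to them, invoking the theorem of Frank and Wolfe [8] that a quadratic function bounded below on a nonempty polyhedron attains its infimum. Linear programming duality and a further computation show that the minimum is at most 1.

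We give a proof of the full theorem which needs neither the Frank–Wolfe theorem, nor the Minkowski–Farkas lemma, nor any duality or multiplier theorem. We set the gradient of a penalized function equal to zero and pass to a limit. Apart from compactness and elementary calculus, the only fact used is:

**Lemma 1:** The set of nonnegative linear combinations of finitely many vectors in $R^N$ is closed.

Lemma 1 is proved in a few lines in Appendix A, and Theorem 1 in Appendix B. These two appendices are the entire proof and can be read on their own. Sections II and III explain the idea and recover the two applications made in [7].

---

¹ Vectors are columns, vector inequalities hold componentwise, and $|x|$ is the Euclidean norm. We write $v^+$ for the vector with components $\max(v_i,0)$.

## II. Discussion of the Homogeneous Problem

The shortest deduction of Theorem 1 from standard results that we know runs as follows. If $u^Tx\le0$ whenever $Ax\le0$, apply the Minkowski–Farkas lemma and take $z=0$. Otherwise minimize $x^TCx$ subject to $Ax\le0$, $u^Tx=1$, write down the Kuhn–Tucker conditions, and divide by the minimum value.

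This is brief only because the two real difficulties are delegated. The existence of the minimizer is the Frank–Wolfe theorem, which needs a proof of its own (see [2], or the induction on dimension in [12]). The existence of the multipliers is again the Minkowski–Farkas lemma.

Both difficulties disappear if we ask at first only for an approximate solution. We add to $x^TCx-2u^Tx$ a small multiple of $|x|^2$ and a large multiple of $|(Ax)^+|^2$. The first term makes a minimizer exist. The second replaces the constraint $Ax\le0$, and its derivative supplies a nonnegative multiplier explicitly. The minimizer solves the desired system with a slightly wrong right-hand side. By Lemma 1 the right-hand sides for which the system is solvable form a closed set, so the error can be removed. We never have to show that the minimizers or the multipliers stay bounded.

For the applications, let $C$ be positive semi-definite, let $a\in R^n$, and put

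$$f(x)=a^Tx+(x^TCx)^{1/2}. \tag{3}$$

The first application is the result of [6], which is Lemma 2 of [7].

**Lemma 2:** Let $f$ be as in (3), with $C$ symmetric and positive semi-definite. Then $f(x)\ge0$ whenever $Ax\le0$ if, and only if, there exist $z$ and $\pi$ with

$$\pi\ge0,\qquad Az\le0,\qquad A^T\pi+a+Cz=0,\qquad z^TCz\le1. \tag{4}$$

*Proof:* If $f\ge0$ on the cone, then (1) holds with $u=-a$, and (2) becomes (4). Conversely, if (4) holds and $Ax\le0$, the Cauchy–Schwarz inequality for $C$ gives

$$f(x)\ge a^Tx+z^TCx=-\pi^TAx\ge0.$$

Q.E.D.

## III. The Nonhomogeneous Problem

The second application, Theorem 4 of [7], follows by Eisenberg's device of adding one variable.

**THEOREM 2**

*Assumption:* $f$ is as in (3), with $C$ symmetric and positive semi-definite, $b\in R^m$, $M\in R$, and $X=\{x\mid Ax\le b\}$ is nonempty.

*Conclusion:* $f\ge M$ on $X$ if, and only if, there exist $z\in R^n$, $\pi\in R^m$ and $\lambda\in R$ with

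$$\pi\ge0,\quad Az\le\lambda b,\quad A^T\pi+a+Cz=0,\quad b^T\pi+M\le0,\quad z^TCz\le1. \tag{5}$$

*Proof:* If (5) holds and $x\in X$, then

$$f(x)\ge a^Tx+z^TCx=-\pi^TAx\ge-\pi^Tb\ge M.$$

Conversely, let $f\ge M$ on $X$ and fix $x_0\in X$. If $\eta\ge0$ and $Ax\le\eta b$, then $(x+tx_0)/(\eta+t)\in X$ for all $t>0$. Hence $f(x+tx_0)\ge(\eta+t)M$, and letting $t\to0$ gives $f(x)-M\eta\ge0$. We may therefore apply Lemma 2, in the variables $(x,\eta)$, to the data

$$\begin{pmatrix}A&-b\\0&-1\end{pmatrix},\qquad \begin{pmatrix}C&0\\0&0\end{pmatrix},\qquad \begin{pmatrix}a\\-M\end{pmatrix}.$$

It yields $(z,\lambda)$ and $(\pi,\rho)\ge0$ with $Az\le\lambda b$, $A^T\pi+a+Cz=0$, $b^T\pi+M=-\rho$ and $z^TCz\le1$. These imply (5). Q.E.D.

## IV. Concluding Remarks

**A.** For $C=0$, Theorem 1 is the Minkowski–Farkas lemma, which is thus obtained rather than assumed. The usual geometric proof of that lemma consists of Lemma 1 followed by a nearest-point argument (see [10]). Replacing the nearest-point argument by Appendix B proves all of Theorem 1.

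**B.** Theorem 1 covers cases in which $(x^TCx)^{1/2}$ is not convex on the cone, so that the subgradient calculus of convex functions does not apply to it. For example, (1) holds for $A=-I$, $u=(1,1)^T$ and $x^TCx=x_1^2+4x_1x_2+x_2^2$. Here the square root equals 1 at both coordinate vectors and $(3/2)^{1/2}$ at their midpoint. Appendix B makes no use of convexity of the objective.

**C.** The individual devices are known.

- Multipliers were obtained from quadratic penalties by Beltrami [1] and McShane [11], who start from a given constrained minimizer.
- The term $\varepsilon|x|^2$ is Tikhonov regularization.
- Step 1 of Appendix B is the familiar compactness argument for quadratic forms under constraints, as in the Finsler–Debreu lemma [5].
- The set $S$ below is a union of complementary cones in the sense of linear complementarity theory [4]. Closedness conditions are used to prove existence in that theory, for instance in [9]. Eisenberg himself interprets Lemma 2 as a closedness statement [7, Remark C].
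- The proof of Lemma 1 is Carathéodory's argument.

What we contribute is their combination into a direct proof of Theorem 1, which we have not seen elsewhere.

## APPENDIX A
### Proof of Lemma 1

Let the vectors be the columns of a matrix $B$. Write a given point of the cone as $Bw$, where $w\ge0$ has as few nonzero components as possible. The columns with $w_i>0$ are then linearly independent. Otherwise $Bd=0$ for some $d$ which vanishes wherever $w$ does and, after a change of sign, has a positive component. With $t=\min\{w_i/d_i\mid d_i>0\}$, the vector $w-td\ge0$ would represent the same point with fewer nonzero components.

The cone is therefore the union of the finitely many cones generated by linearly independent sets of columns. Each of these is closed, being the image of an orthant under an injective linear map. Q.E.D.

## APPENDIX B
### Proof of Theorem 1

If $u=0$, take $z=0$ and $\pi=0$. Assume $u\ne0$, and put

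$$H=\{x\mid u^Tx\ge0\},$$

$$S=\{(Cz+A^T\pi,\ Az+s)\mid z\in R^n,\ \ \pi\ge0,\ \ s\ge0,\ \ \pi_is_i=0\text{ for all } i\}.$$

Once we choose, for each $i$, which of $\pi_i$, $s_i$ is required to vanish, the resulting points form a finitely generated cone (write $z$ as a difference of nonnegative vectors). Thus $S$ is a union of $2^m$ such cones, and is closed by Lemma 1. We show that $(u,0)\in S$.

*Step 1: the penalty.* Fix $\varepsilon>0$ and let

$$p(x)=\varepsilon|x|^2+k\,|(Ax)^+|^2 .$$

We claim that $k\ge1/\varepsilon$ can be chosen so that

$$(u^Tx)^2\le x^TCx+p(x)\qquad\text{for all }x\in H. \tag{6}$$

By homogeneity it suffices to consider the unit vectors of $H$, which form a compact set. Each of them satisfies (6) strictly for some $k$: by (1) if $Ax\le0$, and because $(Ax)^+\neq0$ otherwise. The sets on which the strict inequality holds are open and increase with $k$. By compactness, every sufficiently large $k$ serves for all these vectors at once.

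*Step 2: the minimization.* Let

$$F(x)=x^TCx-2u^Tx+2p(x).$$

By (6),

$$F(x)\ge(u^Tx-1)^2+p(x)-1\qquad\text{for all }x\in H. \tag{7}$$

Since $p(x)\ge\varepsilon|x|^2$, the function $F$ attains its minimum over $H$, say at $y$. The minimum is negative, because $F(tu)=-2t|u|^2+O(t^2)$ as $t\downarrow0$. Hence (7) gives

$$u^Ty>0\qquad\text{and}\qquad p(y)<1 .$$

In particular $y$ is interior to $H$, so the gradient of $F$ vanishes at $y$. Since $C$ is symmetric and $(t^+)^2$ has derivative $2t^+$, this says

$$Cy+2kA^T(Ay)^+=u-2\varepsilon y .$$

Taking $z=y$, $\pi=2k(Ay)^+$ and $s=(-Ay)^+$ in the definition of $S$, we obtain

$$\bigl(u-2\varepsilon y,\ (Ay)^+\bigr)\in S .$$

As $k\varepsilon\ge1$, the squared distance from this point to $(u,0)$ is

$$4\varepsilon^2|y|^2+|(Ay)^+|^2\le4\varepsilon\,p(y)<4\varepsilon .$$

*Step 3: the limit.* Since $\varepsilon$ is arbitrary and $S$ is closed, $(u,0)\in S$. Thus there are $z$ and $\pi\ge0$ with

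$$u=A^T\pi+Cz,\qquad Az\le0,\qquad \pi^TAz=0 .$$

It follows that $u^Tz=z^TCz$. If this number exceeded 1, then $z$ would violate (1). Hence $z^TCz\le1$, and (2) holds. Q.E.D.
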